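# A Short Proof of the Linear Convergence of Projection and Contraction Methods for Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Xiu's theorem that, on a solvable affine variational inequality, every sequence satisfying the projection and contraction inequality with a fixed constant converges Q-linearly. The proof uses neither the Luo–Tseng error bound nor Hoffman's lemma, and it needs no monotonicity. For search directions comparable in norm to the residual, Xiu's necessary and sufficient condition for a linear rate is also proved, with its quantifiers made precise.

*Key words:* Affine variational inequality, Projection and contraction method, Fejér monotonicity, Linear convergence.

## 1. Introduction

Given $M\in R^{n\times n}$, $q\in R^n$ and a polyhedron $X=\{x\in R^n \mid Ax\ge b\}$ with $A\in R^{m\times n}$ and $b\in R^m$, the affine variational inequality (AVI) asks for a point $x^*\in X$ with

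$$(x-x^*)^T(Mx^*+q)\ge 0,\quad \forall x\in X. \tag{1.1}$$

Its solution set $X^*$ is the zero set of the residual

$$e(x)=x-P_X[x-Mx-q],$$

where $P_X$ is the Euclidean projection onto $X$. For positive semidefinite $M$, He [1, 2] introduced projection and contraction (PC) methods whose iterates satisfy, for some $\rho>0$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\rho\|e(x^k)\|^2,\quad \forall x^*\in X^*,\ k\ge0. \tag{1.2}$$

The main theorem of Xiu [3, Theorem 3.2] states that (1.2) forces Q-linear convergence to a solution.

The proof in [3] quotes the error bound of Luo and Tseng [4], which says that $\operatorname{dist}(x,X^*)\le\tau\|e(x)\|$ whenever $\|e(x)\|$ is small. Tseng [5] and Solodov and Tseng [6] also derive linear rates from this bound. Written out in full, that route has four parts:

1. Split the graph of $e$ into polyhedra.
2. Apply Hoffman's lemma [7] to the pieces that contain a solution.
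3. Bound the residual away from zero on the other pieces, as in Robinson [8].
4. Pass from $\operatorname{dist}(x^k,X^*)$ to the distance from the limit. This step is left implicit in [3]; see [9] for the standard estimate.

The shortest version of this route that we know is that of van Treek, Peña, Vera and Zuluaga [10, Theorems 2 and 4], written for averaged piecewise linear operators. It also rests on Hoffman's lemma.

Our purpose is to remove all four parts. Near the limit of the sequence, the residual is positively homogeneous. Inequality (1.2) keeps the direction of approach away from the directions in which the residual vanishes, and one minimum over a compact set then gives the rate. The results are as follows.

(a) For any $M$ with $X^*\neq\emptyset$, inequality (1.2) implies that $x^k$ converges Q-linearly to a solution and that $e(x^k)\to0$ R-linearly (Theorem 3.1). This contains Theorems 3.2 and 3.4 of [3]. As there, the factor is not explicit.

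(b) For a strictly descent direction comparable in norm to $e$, the PC iteration converges Q-linearly to a solution exactly when its descent coefficient is bounded away from zero along the iterates. For positive definite $M$, one factor serves all starting points exactly when the coefficient is bounded away from zero at all non-solutions (Theorem 4.1). These are two precise forms of [3, Theorem 4.2]. A stronger reading of that theorem is false (Example 4.2).

The ideas we combine have earlier sources. That $P_X$ is piecewise affine, and that piecewise affine maps are locally homogeneous, are classical facts [11]; we prove what we need. The closest argument is that of Lins [12, Theorem 4.2]. He uses local homogeneity and compactness to obtain a contraction over a fixed number of steps for convergent orbits of a nonexpansive piecewise affine map. That result does not cover (1.2), which involves no iteration map, and the PC step itself is generally not piecewise affine. Rockafellar [13], for the proximal point method, and Bauschke, Krishan Lal and Wang [14], for Fejér monotone sequences, showed that the limit is approached along directions normal to the solution set. The set $K$ in Section 3 expresses an elementary form of their observation.

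Section 2 proves the homogeneity of $e$, Section 3 proves the main theorem, and Section 4 treats the necessary and sufficient condition.

Throughout, $\|\cdot\|$ is the Euclidean norm, and the only standing assumption is $X^*\ne\emptyset$. Since $P_X$ is nonexpansive, $e$ is Lipschitz continuous with constant $L=2+\|M\|$. We say that $x^k\to x^\infty$ *Q-linearly* if there is $\delta\in[0,1)$ with $\|x^{k+1}-x^\infty\|\le\delta\|x^k-x^\infty\|$ for all $k$.

## 2. Local Homogeneity of the Residual for (AVI)

The following lemma is the only place where the main proof uses the structure of the problem.

**Lemma 2.1.** *For each $x^*\in X^*$ there is $\varepsilon>0$ such that*

$$e(x^*+tu)=t\,e(x^*+u),\quad \|u\|\le\varepsilon,\ 0<t\le1. \tag{2.1}$$

*Proof.* For each $J\subseteq\{1,\dots,m\}$ such that $F_J=\{y\mid A_Jy=b_J\}$ is nonempty (with $F_\emptyset=R^n$), define the affine map

$$e_J(x)=x-P_{F_J}[x-Mx-q].$$

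Let $J$ be the set of constraints active at $p=P_X[w]$. The points of $F_J$ near $p$ lie in $X$, so $p$ minimizes the convex function $\|\cdot-w\|^2$ on $F_J$ locally, hence globally. Thus $p=P_{F_J}[w]$. It follows that at every $x$, the vector $e(x)$ is one of the vectors $e_J(x)$.

By continuity, choose $\varepsilon>0$ so that each $e_J$ with $e_J(x^*)\ne0=e(x^*)$ differs from $e$ at every point of the ball $\|x-x^*\|\le\varepsilon$. The remaining maps satisfy $e_J(x^*+tu)=t\,e_J(x^*+u)$. So for $\|u\|\le\varepsilon$, the continuous function $t\mapsto e(x^*+tu)/t$ on $(0,1]$ takes its values among the finitely many vectors $e_J(x^*+u)$. It is therefore constant. □

## 3. Linear Convergence under the Contraction Inequality

**Theorem 3.1.** *Let $\{x^k\}\subset R^n$ satisfy (1.2) with $\rho>0$. Then there are $x^\infty\in X^*$ and $\delta\in(0,1)$ such that, for all $k\ge0$,*

$$\|x^{k+1}-x^\infty\|\le\delta\|x^k-x^\infty\|,\qquad \|e(x^k)\|\le\rho^{-1/2}\delta^k\|x^0-x^\infty\|.$$

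*Proof.* By (1.2), $\{x^k\}$ is bounded and $\sum_k\|e(x^k)\|^2<\infty$, so $\{x^k\}$ has a cluster point $x^\infty\in X^*$. For every $z\in X^*$, the distance $\|x^k-z\|$ is nonincreasing in $k$. Hence $x^k\to x^\infty$ and

$$\|x^\infty-z\|\le\|x^k-z\|,\quad \forall z\in X^*,\ k\ge0. \tag{3.1}$$

Take $\varepsilon$ from Lemma 2.1 at $x^\infty$, let $S=\{u\mid\|u\|=\varepsilon\}$, and put

$$Z=\{v\in S\mid e(x^\infty+v)=0\},\qquad K=\{u\in S\mid \|u-v\|\ge\varepsilon\ \text{ for all } v\in Z\}.$$

The set $K$ is compact and disjoint from $Z$. So there is $\mu>0$ with $\|e(x^\infty+u)\|\ge\mu\varepsilon$ for all $u\in K$.

Suppose $0<\|x^k-x^\infty\|\le\varepsilon$, and write $x^k=x^\infty+tu$ with $u\in S$ and $0<t\le1$. For $v\in Z$, the point $z=x^\infty+tv$ is a solution by (2.1), and (3.1) becomes $t\varepsilon\le t\|u-v\|$. Thus $u\in K$, and (2.1) gives

$$\|e(x^k)\|=t\|e(x^\infty+u)\|\ge\mu\|x^k-x^\infty\|. \tag{3.2}$$

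Only finitely many iterates have $\|x^k-x^\infty\|>\varepsilon$. None of them is a solution, as (3.1) with $z=x^k$ shows. Hence there is $c>0$, which we may take with $\rho c^2<1$, such that

$$\|e(x^k)\|\ge c\|x^k-x^\infty\|,\quad\forall k\ge0. \tag{3.3}$$

Now (1.2) with $x^*=x^\infty$ gives the first assertion with $\delta=(1-\rho c^2)^{1/2}$. It also gives $\rho\|e(x^k)\|^2\le\|x^k-x^\infty\|^2$, and the second assertion follows. □

The proof is now complete. The next two remarks show that it also recovers the estimates obtained inside the proof in [3].

**Remark 3.2.** Apply (1.2) with a solution $x^*$ nearest to $x^k$, and use (3.3) together with $\|x^k-x^\infty\|\ge\operatorname{dist}(x^k,X^*)$. This gives

$$\operatorname{dist}(x^{k+1},X^*)\le\delta\operatorname{dist}(x^k,X^*).$$

Also, the proof of Theorem 3.1 uses no inner product. It therefore applies when the distances in (1.2) are measured in any fixed norm, such as the norm $\|\cdot\|_G$ used for general PC methods.

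**Remark 3.3.** The constant $\mu$ in (3.2), which controls the rate for large $k$, can be chosen independently of the sequence. Indeed, it depends only on the positively homogeneous map $H$ that agrees with $u\mapsto e(x^\infty+u)$ near $0$. This map is continuous and satisfies $H(u)\in\{B_Ju\}_J$, where $B_J$ is the linear part of $e_J$.

Only finitely many maps have these two properties. To see this, choose a hyperplane containing $\ker(B_J-B_{J'})$ for each pair with $B_J\ne B_{J'}$. These hyperplanes cut $R^n$ into finitely many open convex cells with dense union. By connectedness, $H$ equals a single $B_J$ on each cell, and these choices determine $H$.

## 4. Descent Directions and the Case $M>0$

Following [3], let $d:R^n\to R^n$ and $r:R^n\to(0,\infty)$ satisfy, for all $x\in R^n$ and $x^*\in X^*$,

$$(x-x^*)^Td(x)\ge r(x)\|e(x)\|^2, \tag{4.1}$$

$$m_1\|e(x)\|\le\|d(x)\|\le m_2\|e(x)\|, \tag{4.2}$$

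where $m_1,m_2>0$. In [3], a continuous direction $-d$ satisfying (4.1) is called *strictly descent*, and it is called *strongly descent* when $r(x)$ is a positive constant. We do not need continuity. The iteration is

$$x^{k+1}=x^k-r_k\frac{\|e(x^k)\|^2}{\|d(x^k)\|^2}\,d(x^k),\quad r_k=r(x^k), \tag{4.3}$$

with $x^{k+1}=x^k$ if $x^k\in X^*$.

**Theorem 4.1.** *Assume (4.1) and (4.2).*

*(a) A sequence generated by (4.3) converges Q-linearly to a solution if and only if there is $\bar r>0$ such that $r_k\ge\bar r$ whenever $x^k\notin X^*$.*

*(b) Let $M$ be positive definite, not necessarily symmetric, and let $\lambda$ be the least eigenvalue of $(M+M^T)/2$. Then the solution $x^*$ is unique. The iteration converges Q-linearly to $x^*$, with one factor $\delta<1$ for all starting points, if and only if there is $\bar r>0$ such that $r(x)\ge\bar r$ for all $x\ne x^*$. In that case one may take*

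$$\delta=\Big(1-\frac{\bar r^{\,2}\lambda^2}{m_2^2\|I+M\|^2}\Big)^{1/2}.$$

*Proof.* (a) Expanding the square and using (4.1) and (4.2), we get for $x^k\notin X^*$ and $x^*\in X^*$

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-r_k^2\frac{\|e(x^k)\|^4}{\|d(x^k)\|^2}\le\|x^k-x^*\|^2-\frac{r_k^2}{m_2^2}\|e(x^k)\|^2. \tag{4.4}$$

If $r_k\ge\bar r$, then (1.2) holds with $\rho=\bar r^{\,2}/m_2^2$, and Theorem 3.1 applies.

Conversely, let $x^k\to x^\infty\in X^*$ with factor $\delta$. We use the triangle inequality in the same way as [10, Proposition 3]. For $x^k\notin X^*$,

$$(1-\delta)\|x^k-x^\infty\|\le\|x^{k+1}-x^k\|\le\frac{r_k}{m_1}\|e(x^k)\|\le\frac{r_kL}{m_1}\|x^k-x^\infty\|.$$

Hence

$$r_k\ge(1-\delta)m_1/L. \tag{4.5}$$

(b) Necessity is (4.5) with $k=0$ and arbitrary $x^0\notin X^*$.

For uniqueness and the explicit factor we repeat the classical computation from [3, 15]. Let $x^*\in X^*$, $h=x-x^*$ and $y=x-e(x)=P_X[x-Mx-q]$. The projection inequality and (1.1) give

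$$(y-x^*)^T(e(x)-Mx-q)\ge0,\qquad (y-x^*)^T(Mx^*+q)\ge0.$$

Their sum is $(h-e(x))^T(e(x)-Mh)\ge0$, that is,

$$h^TMh+\|e(x)\|^2\le e(x)^T(I+M)h. \tag{4.6}$$

Thus $\lambda\|x-x^*\|\le\|I+M\|\,\|e(x)\|$ for all $x$. This proves uniqueness, and substituting it into (4.4) gives the stated $\delta$. □

The necessity argument in [3] examines $r_k$ only along the iterates, which corresponds to part (a). Part (b) gives the conclusion on the whole space. One cannot go further and deduce strong descent from the Q-linear convergence of each sequence separately.

**Example 4.2.** Let $X=R^2$, $M=I$ and $q=0$, so that $e(x)=x$ and $x^*=0$. Put $r(x)=1/(1+\|x\|)$, and let $d(x)$ be $x$ rotated by the angle $\arccos r(x)$. Then $d$ is continuous, (4.1) holds with equality, and $m_1=m_2=1$. We have

$$\|x^{k+1}\|^2=(1-r_k^2)\|x^k\|^2,\qquad r_k\ge r_0,$$

so every sequence converges Q-linearly. But (4.1) holds on $R^2$ with no positive constant in place of $r(x)$.

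Finally, we recover the application in [3] to the method of He [1].

**Corollary 4.3.** *Let $M$ be positive semidefinite, $d(x)=(I+M^T)e(x)$ and $r(x)\equiv1$. Then (4.3) converges Q-linearly to a solution from every starting point. If $M$ is positive definite, one may take $\delta=(1-\lambda^2/\|I+M\|^4)^{1/2}$.*

*Proof.* The derivation of (4.6) is valid for every $M$. Since $h^TMh\ge0$, it yields (4.1). Since $e(x)^Td(x)\ge\|e(x)\|^2$, condition (4.2) holds with $m_1=1$ and $m_2=\|I+M\|$. Apply Theorem 4.1. □

## References

[1] He B.S., A new method for a class of linear variational inequalities, *Math. Programming,* **66** (1994), 137–144.

[2] He B.S., A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.,* **35** (1997), 69–76.

[3] Xiu N.H., On the linear convergence of PC-method for a class of linear variational inequalities, *J. Comput. Math.,* **17** (1999), 199–208.

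[4] Luo Z.Q., Tseng P., Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optim.,* **2** (1992), 43–54.

[5] Tseng P., On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.,* **60** (1995), 237–252.

[6] Solodov M.V., Tseng P., Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.,* **34** (1996), 1814–1830.

[7] Hoffman A.J., On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards,* **49** (1952), 263–265.

[8] Robinson S.M., Some continuity properties of polyhedral multifunctions, *Math. Programming Study,* **14** (1981), 206–214.

[9] Bauschke H.H., Borwein J.M., On projection algorithms for solving convex feasibility problems, *SIAM Review,* **38** (1996), 367–426.

[10] van Treek K., Peña J.F., Vera J.C., Zuluaga L.F., Linear convergence and error bounds for optimization without strong convexity, arXiv:2510.27540, 2025.

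[11] Scholtes S., Introduction to Piecewise Differentiable Equations, Springer, New York, 2012.

[12] Lins B., Convergence of iterates in nonlinear Perron–Frobenius theory, arXiv:2207.14098, 2022.

[13] Rockafellar R.T., Advances in convergence and scope of the proximal point algorithm, *J. Nonlinear Convex Anal.,* **22** (2021).

[14] Bauschke H.H., Krishan Lal M., Wang X., Directional asymptotics of Fejér monotone sequences, arXiv:2106.15037, 2021.

[15] Pang J.S., A posteriori error bounds for the linearly constrained variational inequality problem, *Math. Oper. Res.,* **12** (1987), 474–484.
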